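# Optimal Coordination Codes over Mixing Markov Channels Share One Output Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider empirical coordination of an i.i.d. source over a finite Markov channel, with a strictly causal encoder, no feedback and a noncausal decoder. We assume that the set of states reachable after a fixed number of inputs does not depend on the starting state, which holds when all transitions are positive. For every trade-off between rate and a linear coordination payoff, we prove that all asymptotically optimal codes produce the same stationary output process, and that this process is weak Bernoulli. A code within $\Delta$ of the optimum, counting its error probability and inverse length, has output within Ornstein distance $O(\Delta^\alpha)$ of this process for every $\alpha<1/2$. No exponent above $1/2$ holds in general. Hence, where communication alone limits the coordination region, coordinating one-step statistics fixes the output statistics of every order. Without decoder actions, the theorem holds for every indecomposable finite-state channel. It can fail if the channel is only assumed to be ergodic under i.i.d. inputs.

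**Index Terms:** empirical coordination, finite-state channel, output statistics of good codes, weak Bernoulli process.

## I. Introduction

Under mild conditions, a Markov chain driven by independent inputs settles into a single equilibrium [2]. A code is a different kind of driver. Its symbols depend on each other across the whole block, and it can hold the chain in one regime for a long time before moving it to another. It is not clear that the best codes lead to any equilibrium, or that two of them lead to the same one.

For memoryless channels this is well understood. The capacity-achieving output distribution is unique [3], [4], and good codes reproduce it in divergence, in their empirical statistics and in transportation distance [5]–[7]. For channels with memory, [5] and [6] compare a good code with the maximizer of the $n$-letter problem. That reference law changes with $n$, and could be a mixture of several regimes. Optimal output processes have been identified for special families, including deterministic channels [8] and some channels whose state is the previous output [9], [10].

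Empirical coordination [11] asks which joint statistics a code can create. Causal and strictly causal encoders over memoryless channels are treated in [12], [13], and with an additional message in [14]. Zhao, Le Treust and Oechtering [1] posed the problem for Markov channels and gave single-letter inner and outer bounds. Their inner bound rests on an ergodic theorem for i.i.d. inputs. An input with memory can be correlated with the channel state, so optimal codes may lie outside that analysis.

In this work, we prove an ergodic theorem for the optimal codes themselves, under the mixing assumption of Section II. It needs no formula for the coordination region, and it shows that the information constraint defining the exact region is strictly concave in the output statistics. To our knowledge, the stability estimate is new even for ordinary channel coding over indecomposable finite-state channels.

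The proof shows that block coding schemes can be cut and pasted at bounded cost. That bounded interface costs exclude coexisting phases is a classical principle in one-dimensional statistical mechanics [15], [16]. Our cutting step adapts the converses of [12], [13], and the passage from finite information to weak Bernoulli follows an idea of Bradley [17]. The exponent comes from a self-improving estimate, which uses a dyadic variance recursion in the style of [18] and Marton's sequential coupling [19].

Section II gives the model and Section III the results. Section IV introduces block schemes. Sections V and VI contain the achievability and converse proofs, and the appendices prove the supporting statements.

## II. System Model

All alphabets are finite and logarithms are natural. We write $\langle\varphi,P\rangle$ for the mean of $\varphi$ under $P$. For laws $p,q$ on $\mathcal Z^n$, let $\mathsf d(p,q)$ be the smallest expected Hamming distance over their couplings, so that $\mathsf d/n$ is the Ornstein distance. By duality, $\mathsf d(p,q)$ is the largest value of $\mathbb E_pF-\mathbb E_qF$ over functions $F$ that are 1-Lipschitz for the Hamming distance.

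The source $U_t$ is i.i.d. The channel draws $Y_t\sim\mathcal W(\cdot|X_t,Y_{t-1})$ from an arbitrary starting state $Y_0$, and the decoder sees $Z_t=\omega(Y_t)$. The model of [1] has $Z=Y$. A general map $\omega$ covers every finite-state channel, by letting $Y$ be the pair of output and state.

To measure how much communication a target leaves over, or lacks, we add a message and a side link.

**Definition 1.** A code of length $n$ has a uniform message $M\in\{1,\dots,M_1\}$, independent of the source, and deterministic maps
$$X_t=f_t(M,U^{t-1}),\qquad L=h(M,U^n),\qquad (\hat M,V^n)=g(L,Z^n).$$
The index $L$ takes $M_0\le(2|\mathcal U|)^n$ values. The net rate is $R=\frac1n\log(M_1/M_0)$.

Let $Q^n$ be the empirical distribution of $(U_t,X_t,Y_{t-1},Y_t,V_t)$, $1\le t\le n$.

**Definition 2.** An $\varepsilon$-code for $P$ satisfies, from every starting state,
$$\mathbb P\big(\hat M\ne M\ \text{ or }\ \|Q^n-P\|_1>\varepsilon\big)\le\varepsilon .$$
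The pair $(P,R)$ is achievable if, for every $\varepsilon>0$ and all large $n$, some $\varepsilon$-code for $P$ has net rate at least $R-\varepsilon$.

Let $\mathcal F$ be the set of targets achievable at some net rate, and let $C(P)$ be the supremum of those rates. By time sharing, $\mathcal F$ is convex and the bounded function $C$ is concave. For a payoff $\varphi(u,x,y',y,v)$, put
$$\Gamma(\varphi)=\sup_{P\in\mathcal F}\big[C(P)+\langle\varphi,P\rangle\big].$$
We say that $\varphi$ *supports* $P$ if $P$ attains this supremum. By concavity, every point of the relative interior $\operatorname{ri}\mathcal F$ is supported.

The codes of [1] are those with $M_1=M_0=1$. We denote the region they achieve by $\mathcal A$.

Let $\mathcal S(x^r,s)$ be the support of $Y_r$ given $X^r=x^r$ and $Y_0=s$. The following is in force except in Proposition 1.

**Mixing Assumption.** For some $r\ge1$, one of the following holds.

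- (i) $Z=Y$, and for each $x^r$ the sets $\mathcal S(x^r,s)$, $s\in\mathcal Y$, coincide.
- (ii) $|\mathcal V|=1$, and for each $x^r$ these sets have a common element.

Case (i) includes all channels with positive transitions and all memoryless channels. The channel condition in (ii) is indecomposability [3, Thm. 4.6.3].

Throughout, $K$ denotes a finite constant that depends only on the model and on $\varphi$. It may change from line to line.

**Lemma 1.** For every input $x^n$, the channel paths from all starting states can be coupled so that they agree after a time $\tau\le n$ with $\mathbb P(\tau>t)\le Ke^{-t/K}$. The table of their output sequences has conditional entropy at most $K$ given any one row, even if the input and the choice of row are random.

*Proof.* In each group of $r$ steps, some state is reached from every start with probability at least a constant $c>0$. Couple the paths so that all end there with probability at least $c$, and let paths that have met move together. This gives the tail bound. The table is determined by one row, by $\tau$, and by the first $\tau$ symbols of every row. ∎

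## III. Main Results

For a stationary process with law $\nu$, let $\nu_n$ be the law of $Z^n$. Let $\beta(g)$ be the total variation distance between the law of $(Z_{-\infty}^0,Z_{g+1}^\infty)$ and the product of its two marginals. The process is *weak Bernoulli* if $\beta(g)\to0$.

Given $\varphi$, a code and a starting state, define the gap
$$\Delta=\big(\Gamma(\varphi)-R-\mathbb E\langle\varphi,Q^n\rangle\big)^++\mathbb P(\hat M\neq M)+\tfrac1n .$$

**Theorem 1 (Main Result).** Under the Mixing Assumption, for every payoff $\varphi$ there is a stationary process $\nu$ on $\mathcal Z$ with the following properties.

1. It is weak Bernoulli, and $I(Z_{-\infty}^0;Z_1^\infty)<\infty$.
2. For each $\alpha\in(0,\frac12)$ there is a constant $K_\alpha$ such that every code, starting state and 1-Lipschitz $F$ satisfy
$$\Big(\mathbb E\big|F(Z^n)-\mathbb E_\nu F\big|^2\Big)^{1/2}\le K_\alpha\,n\,\Delta^\alpha. \tag{1}$$
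In particular, $\frac1n\mathsf d(P_{Z^n},\nu_n)\le K_\alpha\Delta^\alpha$.
3. If all entries of $\mathcal W$ are positive, then also $D(P_{Z^n}\|\nu_n)\le Kn\Delta$.

No other stationary process has property 2.

A weak Bernoulli process is a stationary function of an i.i.d. sequence [20]. The optimal output is thus driven by independent randomness, whatever the structure of the codes that produce it.

If $\varphi$ supports $P$, an $\varepsilon$-code for $P$ has
$$\Delta\le(C(P)-R)^++K\varepsilon+\tfrac1n. \tag{2}$$
So each supported target determines its process $\nu$. The corollaries below are proved in Section VI-D. We write $P_{Z'Z}$ for the law of $(\omega(Y'),\omega(Y))$ under $P$.

**Corollary 1 (Curvature).** Let $\varphi$ support $P$, and let $\alpha\in(0,\frac12)$. There is $c>0$ such that every $\tilde P\in\mathcal F$ satisfies
$$C(\tilde P)\le C(P)-\langle\varphi,\tilde P-P\rangle-c\,\|\tilde P_{Z'Z}-P_{Z'Z}\|_1^{1/\alpha}.$$
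In particular, reaching $P$ by time sharing between targets with different laws of $(Z',Z)$ strictly loses rate.

**Corollary 2 (Boundary of the Coordination Region).** We have $\{C>0\}\subseteq\mathcal A\subseteq\{C\ge0\}$. Suppose that $P\in\mathcal A\cap\operatorname{ri}\mathcal F$ lies on the boundary of $\mathcal A$ relative to $\mathcal F$. Then there is a weak Bernoulli process $\nu$ such that every $\varepsilon$-code for $P$ with $M_1=M_0=1$ satisfies
$$\mathbb E\|\hat Q_k-\nu_k\|_1\le K_{\alpha,k}\,(\varepsilon+1/n)^\alpha$$
for all $k\le n$ and $\alpha\in(0,\frac12)$. Here $\hat Q_k$ is the empirical distribution of the output windows of length $k$.

This is the part of the boundary where communication alone is the obstacle, since a side link makes all nearby targets in the affine hull of $\mathcal F$ achievable.

**Corollary 3 (Good Channel Codes).** Every indecomposable finite-state channel, with capacity $C_0$, has a weak Bernoulli process $\nu$ with the following property. For each $\alpha\in(0,\frac12)$, every channel code of length $n$, rate $R$ and average error probability $\varepsilon$ satisfies (1) with $\Delta=(C_0-R)^++\varepsilon+1/n$.

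Assumption A of [1] asks that every i.i.d. input induce a single aperiodic recurrent class. It cannot replace the Mixing Assumption.

**Proposition 1.** Let $Z=Y$, $|\mathcal U|=|\mathcal V|=1$ and $\varphi=0$.

1. For the noiseless binary channel, (1) fails for every $\alpha>\frac12$.
2. Some channel satisfying Assumption A of [1] has two sequences of codes with $\Delta\to0$ whose outputs differ in $n-o(n)$ positions.

**Remark 1.** We do not settle the endpoint $\alpha=\frac12$, and $K_\alpha$ is not explicit. Decoder actions over channels that are merely indecomposable are not covered.

## IV. Block Schemes

Fix $\varphi$. We work with a class that contains all codes and is closed under cutting and pasting.

**Definition 3.** A *scheme* $\sigma$ of length $n$ consists of:

- a finite random variable $T$, independent of $U^n$, which determines the starting state $Y_0$;
- inputs $X_t=f_t(T,U^{t-1})$;
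- a finite random variable $A$, drawn given $(T,U^n)$ independently of the channel noise;
- actions $V^n$, drawn from a kernel given $(T,A,Z^n)$.

Let $B=(T,A)$, and let $p_\sigma$ be the law of $Z^n$. Define the value, the optimal value and the *loss* by
$$J(\sigma)=I(B;Z^n)-I(B;U^n)+n\,\mathbb E\langle\varphi,Q^n\rangle,$$
$$a_n=\sup_\sigma J(\sigma),\qquad \ell(\sigma)=1+a_n-J(\sigma)\ge1 .$$

**Lemma 2 (Cut and Paste).** There is a number $\gamma$ with $|a_n-n\gamma|\le K$ for all $n$. Moreover:

- (a) *Restart.* Every $\sigma$ has a modification, with the same $T$ and input maps, whose run $\sigma^s$ from any fixed state $s$ satisfies $\ell(\sigma^s)\le K\ell(\sigma)$.
- (b) *Paste.* Let $\sigma_1\sigma_2$ run $\sigma_1$ and then, with independent variables, the modification of $\sigma_2$. Then $\ell(\sigma_1\sigma_2)\le\ell(\sigma_1)+K\ell(\sigma_2)$.
- (c) *Cut.* Split $\{1,\dots,n\}$ into $m$ intervals. For each interval $I$, the conditional law $p_I$ of $Z_I$ given the earlier outputs is the output law of a scheme. The random losses $\ell_I$ of these schemes satisfy $\sum_I\mathbb E\ell_I\le\ell(\sigma)+Km$.
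- (d) *Mix.* Choosing among schemes $\sigma_\Theta$ with a finite random label $\Theta$ gives a scheme of loss $\mathbb E\ell(\sigma_\Theta)-I(\Theta;Z^n)$.
- (e) *Center.* Some law $q_n$ satisfies $D(p_\sigma\|q_n)\le a_n-J(\sigma)$ for all $\sigma$ of length $n$.

**Theorem 2 (Limiting Process).** There is a stationary process $\nu$ such that:

- (a) each $\nu_n$ is a limit of output laws of schemes with loss at most $K$;
- (b) every scheme $\sigma$ of length $n$ has a state $s$ with $D(p_{\sigma^s}\|\nu_n)\le K\ell(\sigma)$;
- (c) $I(Z_{-\infty}^0;Z_1^\infty)\le K$, and $\nu$ is weak Bernoulli.

The proofs are in Appendices A and B. We also use the following consequence of data processing, valid for any event $E$:
$$p(E)\log\frac1{q(E)}\le D(p\|q)+\log2. \tag{3}$$

## V. Achievability Proof

We show that $\Gamma(\varphi)\ge\gamma$. Take a scheme of length $n$ and loss at most 2, and pass to its modification. By Lemma 2, $J(\sigma^s)\ge n\gamma-K$ for all $s$.

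Run $N$ independent copies in succession. The blocks, together with their starting states, form a finite Markov chain. It has a single recurrent class by Lemma 1. By the ergodic theorem, as in [1, Thm. 2], the empirical distribution of the blocks converges to the law of $\sigma^S$, where $S$ has a fixed distribution and is independent of $(B,U^n)$. The information quantities below refer to this law. Let $P$ be its mean of $Q^n$, and fix $\delta\in(0,\log 2)$.

*Random codebook:* Take $M_1=\lceil e^{N(I(B;Z^n)-\delta)}\rceil$ and $M_0=\lceil e^{N(I(A;U^n|T)+\delta)}\rceil$. Draw i.i.d. sequences $T^N(m)$ for $m\le M_1$. For each one, draw conditionally i.i.d. sequences $A^N(m,l)$ for $l\le M_0$. Write $B^N(m,l)$ for the pair.

*Encoding:* In block $i$, apply the input maps with $T_i(M)$. At the end, choose $L=l$ with probability proportional to the likelihood of the source given $B^N(M,l)$.

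*Decoding:* Find the unique $m$ for which $B^N(m,L)$ is jointly typical with the output blocks, and apply the action kernel in each block.

*Error analysis:* The index rate exceeds $I(A;U^n|T)$, so the soft-covering analysis of the likelihood encoder [21] applies. Averaged over the codebook, $(B^N(M,L),U^{nN})$ is within $o(1)$ in total variation of $N$ independent copies of $(B,U^n)$. Hence the true codeword is typical with high probability, and correct decoding gives an empirical distribution tending to $P$.

For $m\ne M$, the codeword $B^N(m,L)$ is i.i.d. and independent of the output. The packing lemma [22] excludes all of these, since the message rate is below $I(B;Z^n)$. Fix the codebook and the local randomness so that the sum of the failure probabilities over starting states is small. Other lengths are handled by padding.

We have $I(A;U^n|T)=I(B;U^n)$ and $I(B;Z^n)\ge I(B;Z^n|S)-\log|\mathcal Y|$. The achieved pair therefore satisfies $R+\langle\varphi,P\rangle\ge\gamma-K/n$. Let $n\to\infty$. ∎

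## VI. Converse Proof

A code with a fixed starting state is a scheme with $T=M$ and $A=L$. If $\mathbb P(\hat M\ne M)\le\frac12$, then $M_1\le2M_0|\mathcal Z|^n$, and Fano's inequality gives
$$I(B;Z^n)-I(B;U^n)=\log M_1-H(M,L|Z^n)\ge nR-\log2-Kn\,\mathbb P(\hat M\ne M). \tag{4}$$
Since $J\le n\gamma+K$, we get $\Gamma(\varphi)\le\gamma$. Thus $\Gamma(\varphi)=\gamma$, and the loss of the code satisfies
$$\ell\le Kn\Delta. \tag{5}$$
This also holds when the error probability exceeds $\frac12$, because every scheme has $\ell\le Kn$.

Let $\nu$ be given by Theorem 2, which proves part 1 of Theorem 1. By (5), part 2 follows once we show that every scheme of length $n$ satisfies
$$\big(\mathbb E|F(Z^n)-\mathbb E_\nu F|^2\big)^{1/2}\le K_\alpha\, n^{1-\alpha}\ell(\sigma)^\alpha. \tag{6}$$

Fix $\alpha\in(0,\frac12)$. In Subsections A–C, $K$ may depend on $\alpha$, and lengths are powers of two unless stated otherwise. Let $c_n$ be the smallest number $c\ge1$ such that
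$$\mathsf d(p_\sigma,\nu_k)\le c\,k^{1-\alpha}\ell(\sigma)^\alpha \tag{7}$$
for all schemes of length $k\le n$. It is finite and nondecreasing in $n$. Put $b_n=c_nn^{1-\alpha}$. We will show that (7) improves itself, which forces $c_n$ to be bounded.

### A. From Distance to Variance

Let $v(p)$ be the largest variance of a 1-Lipschitz function under $p$.

**Lemma 3.** Every scheme of length $n$ has $\sqrt{v(p_\sigma)}\le Kb_n\ell(\sigma)^\alpha$. Also, $\sqrt{v(\nu_n)}\le Kb_n$.

*Proof.* Let $p$ be a law of two halves $(\mathbf Z_1,\mathbf Z_2)$, each of length $k$. Let $p_1$ be its first marginal, let $p_2$ be the conditional law of the second half, and put $w=\mathsf d(p_2,\nu_k)$.

For a 1-Lipschitz $F$, the conditional mean $\mathbb E[F|\mathbf Z_1]$ differs by at most $w$ from $\mathbb E_{\nu_k}F(\mathbf Z_1,\cdot)$. The latter is a 1-Lipschitz function of $\mathbf Z_1$. The law of total variance gives
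$$\operatorname{Var}F\le\mathbb Ev(p_2)+\big(\sqrt{v(p_1)}+\sqrt{\mathbb Ew^2}\big)^2,$$
and therefore
$$\sqrt{v(p)}\le\sqrt{v(p_1)+\mathbb Ev(p_2)}+\sqrt{\mathbb Ew^2}. \tag{8}$$

Split $\{1,\dots,n\}$ into $2^j$ equal intervals, and set
$$\Lambda_j=\sum_I\mathbb E\,v(p_I),\qquad \Omega_j=\sum_I\mathbb E\,\mathsf d(p_I,\nu_{|I|})^2 .$$
Applying (8) to each $p_I$, followed by Minkowski's inequality, gives $\sqrt{\Lambda_j}\le\sqrt{\Lambda_{j+1}}+\sqrt{\Omega_{j+1}}$. Moreover,
$$\begin{aligned}\Omega_j&\overset{(a)}\le c_n^2(n2^{-j})^{2-2\alpha}\sum_I\mathbb E\ell_I^{2\alpha}\\&\overset{(b)}\le c_n^2(n2^{-j})^{2-2\alpha}\,2^j\big(2^{-j}\ell(\sigma)+K\big)^{2\alpha}\\&\le Kb_n^2\,\ell(\sigma)^{2\alpha}\,2^{-j(1-2\alpha)},\end{aligned}$$
where (a) is (7), and (b) uses Lemma 2(c) and Jensen's inequality with $2\alpha<1$.

The bounds on $\sqrt{\Omega_j}$ form a convergent geometric series. At the level of single symbols, $\Lambda_j\le n\le b_n^2$. Summing over $j$ bounds $\Lambda_0=v(p_\sigma)$. The claim for $\nu_n$ follows from Theorem 2(a). ∎

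### B. Gaining a Small Factor

**Lemma 4.** For every $\eta>0$ there is $n_0$ such that every scheme of length $n\ge n_0$ satisfies $\mathsf d(p_\sigma,\nu_n)\le\eta\,b_n\ell(\sigma)$.

*Proof.* Choose $\ell_0\ge1$ with $\ell_0^{\alpha-1}\le\eta$. If $\ell(\sigma)\ge\ell_0$, the claim follows from (7). So assume $\ell(\sigma)<\ell_0$. Let $F$ be 1-Lipschitz, and let $\theta,\varepsilon\in(0,1)$.

*Concentration under $\nu$:* Split the block into $m$ equal parts. Let $\tilde F$ be $F$ evaluated after overwriting the first $g$ symbols of each part by a fixed letter. Then $|F-\tilde F|\le mg$. The laws of the remaining symbols under $\nu_n$ and under $\nu_{n/m}^{\otimes m}$ differ by at most $m\beta(g)$ in total variation.

Under the product law, the Efron–Stein inequality and Lemma 3 give
$$\operatorname{Var}\tilde F\le m\,v(\nu_{n/m})\le Kb_n^2m^{2\alpha-1}.$$
Let $\mu$ be the mean of $\tilde F$ under that law. By Chebyshev's inequality,
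$$\nu_n\big(|F-\mu|>\theta b_n+mg\big)\le K\theta^{-2}m^{2\alpha-1}+m\beta(g).$$
Choose $m$, and then $g$, so that the right side is at most $\varepsilon$. Since $b_n\ge n^{1-\alpha}$, the event $E=\{|F-\mu|>2\theta b_n\}$ has $\nu_n(E)\le\varepsilon$ for all large $n$, uniformly in $F$.

*Transfer to the scheme:* Let $p=p_{\sigma^s}$, with $s$ from Theorem 2(b). By (3), both $p(E)$ and $\nu_n(E)$ are at most
$$\varepsilon'=\max\{\varepsilon,\;K\ell_0/\log(1/\varepsilon)\}.$$
Take $\varepsilon$ small enough that $\varepsilon'\le\frac12$. Under either law, Cauchy–Schwarz gives
$$\big|\mathbb EF-\mathbb E[F|E^c]\big|\le2\sqrt{\varepsilon'\operatorname{Var}F},$$
and $\mathbb E[F|E^c]$ is within $2\theta b_n$ of $\mu$. Lemmas 2(a) and 3 bound both variances by $Kb_n^2\ell_0^{2\alpha}$. Lemma 1 gives $\mathsf d(p_\sigma,p)\le K$. Maximizing over $F$, we obtain
$$\mathsf d(p_\sigma,\nu_n)\le K+4\theta b_n+Kb_n\ell_0^\alpha\sqrt{\varepsilon'}.$$
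Choose $\theta$, then $\varepsilon$, then $n_0$, so that each term is at most $\eta b_n/3$. ∎

### C. Closing the Estimate

Let $\sigma$ have length $N$ and loss $\ell$. If $N/\ell\le2n_0$, then
$$\mathsf d(p_\sigma,\nu_N)\le N\le(2n_0)^\alpha N^{1-\alpha}\ell^\alpha .$$

Otherwise, take the power of two $n$ with $N/(2\ell)<n\le N/\ell$, and cut $\sigma$ into $m=N/n<2\ell$ equal intervals. Coupling the intervals one after another, and using Lemmas 4 and 2(c), gives
$$\mathsf d(p_\sigma,\nu_n^{\otimes m})\le\sum_I\mathbb E\,\mathsf d(p_I,\nu_n)\le\eta b_n(\ell+Km)\le K\eta\,c_NN^{1-\alpha}\ell^\alpha .$$
Apply the same cut to the schemes of loss at most $K$ that approximate $\nu_N$. This gives the same bound for $\mathsf d(\nu_N,\nu_n^{\otimes m})$. The triangle inequality and the monotonicity of $c_N$ now yield
$$c_N\le\max\{(2n_0)^\alpha,\;K\eta\,c_N\}.$$
Here $K$ does not depend on $\eta$. Taking $\eta=1/(2K)$ shows that $c_N\le(2n_0)^\alpha$ for all $N$.

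Together, (7) and Lemma 3 prove (6) for powers of two. For any other length, paste a scheme of loss at most 2 on the right to reach the next power of two. This at most doubles the length, adds at most $K$ to the loss, and preserves the original outputs. So (6) holds for all $n$, and part 2 is proved.

For part 3, positivity of $\mathcal W$ gives $p_\sigma\le\kappa\,p_{\sigma^s}$ with a constant $\kappa$. With $s$ from Theorem 2(b),
$$D(p_\sigma\|\nu_n)\le\log\kappa+\kappa\,\mathbb E_{p_{\sigma^s}}\log^+\frac{p_{\sigma^s}}{\nu_n}\le\log\kappa+\kappa\big(D(p_{\sigma^s}\|\nu_n)+1\big)\le K\ell(\sigma).$$
Now use (5).

Finally, codes with $\Delta\to0$ exist by the definition of $\Gamma$. The number of occurrences of a word of length $k$ is $k$-Lipschitz, so (1) determines every $\nu_k$. This proves uniqueness and completes the proof of Theorem 1. ∎

### D. Proofs of the Corollaries

*Corollary 1.* Codes achieving $(\tilde P,C(\tilde P))$ have $\Delta\to\Gamma(\varphi)-C(\tilde P)-\langle\varphi,\tilde P\rangle$. Applying (1) to the counts of output pairs bounds $\|\tilde P_{Z'Z}-\nu_2\|_1$ by a constant times the $\alpha$-th power of this limit. Taking $\tilde P=P$ shows that $\nu_2=P_{Z'Z}$, and the inequality follows. Averaging it over the time-shared targets gives the last claim. ∎

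*Corollary 2.* The inclusion $\mathcal A\subseteq\{C\ge0\}$ is immediate. Suppose that $C(P)>0$. By (4) and $I(B;Z^n)\le I(X^n;Z^n)$, the channel has positive capacity.

Take a long $\varepsilon$-code for $P$ with net rate at least $C(P)/2$. Discard the worse half of its messages, ranked by failure probability summed over starting states. At least $M_0$ messages remain, and each fails with probability at most $2|\mathcal Y|\varepsilon$ from any state.

Use this code in $b$ blocks, sending each block's index as the next block's message. Send the last index with an ordinary channel code of length $O(n)$, and decode backwards. Taking $b$ large and then $\varepsilon$ small gives $P\in\mathcal A$.

The concave function $C$ is continuous on $\operatorname{ri}\mathcal F$, so a boundary point as in the statement has $C(P)=0$. By (2), $\Delta\le K\varepsilon+1/n$. Apply (1) to the word counts. ∎

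*Corollary 3.* Take $|\mathcal U|=|\mathcal V|=1$ and $\varphi=0$. Then $a_n$ is within $\log|\mathcal Y|$ of $\max_s\max_{P_{X^n}}I(X^n;Z^n|Y_0=s)$. Hence $\Gamma(0)=\gamma=C_0$, by the coding theorem for indecomposable channels [3]. ∎

## References

[1] M. Zhao, M. Le Treust and T. J. Oechtering, "Empirical coordination over Markov channel with independent source," arXiv:2601.11520, 2026.

[2] P. Diaconis and D. Freedman, "Iterated random functions," *SIAM Review*, 1999.

[3] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[4] J. H. B. Kemperman, "On the Shannon capacity of an arbitrary channel," *Indag. Math.*, 1974.

[5] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[6] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, 1997.

[7] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inf. Theory*, 2014.

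[8] B. Marcus, K. Petersen and S. Williams, "Transmission rates and factors of Markov chains," *Contemp. Math.*, vol. 26, 1984.

[9] H. H. Permuter, H. Asnani and T. Weissman, "Capacity of a POST channel with and without feedback," *IEEE Trans. Inf. Theory*, 2014.

[10] X. Zhang, J. Chen and G. Wang, "Feedback does not increase the capacity of approximately memoryless surjective POST channels," arXiv:2603.08886, 2026.

[11] P. Cuff, H. H. Permuter and T. M. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, 2010.

[12] P. Cuff and C. Schieler, "Hybrid codes needed for coordination over the point-to-point channel," in *Proc. Allerton Conf.*, 2011.

[13] C. Choudhuri, Y.-H. Kim and U. Mitra, "Causal state communication," *IEEE Trans. Inf. Theory*, 2013.

[14] M. Le Treust and M. R. Bloch, "State leakage and coordination with causal state knowledge at the encoder," *IEEE Trans. Inf. Theory*, 2021.

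[15] R. Bowen, "Some systems with unique equilibrium states," *Math. Systems Theory*, 1974.

[16] J. Bricmont, J. L. Lebowitz and C.-E. Pfister, "On the equivalence of boundary conditions," *J. Stat. Phys.*, 1979.

[17] R. C. Bradley, "On the strong mixing and weak Bernoulli conditions," *Z. Wahrsch. Verw. Gebiete*, 1980.

[18] M. Peligrad and S. Utev, "A new maximal inequality and invariance principle for stationary sequences," *Ann. Probab.*, 2005.

[19] K. Marton, "Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration," *Ann. Probab.*, 1996.

[20] N. A. Friedman and D. S. Ornstein, "On isomorphism of weak Bernoulli transformations," *Adv. Math.*, 1970.

[21] E. C. Song, P. Cuff and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, 2016.

[22] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

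[23] V. A. Rokhlin and Ya. G. Sinai, "Construction and properties of invariant measurable partitions," *Dokl. Akad. Nauk SSSR*, 1961.

[24] F. Hofbauer, "Examples for the nonuniqueness of the equilibrium state," *Trans. Amer. Math. Soc.*, 1977.

## Appendix A: Proof of Lemma 2

Write $J(\sigma)=H(p_\sigma)+G(\sigma)$, where
$$G(\sigma)=-H(Z^n|B)-I(B;U^n)+n\,\mathbb E\langle\varphi,Q^n\rangle .$$
Since $I(B;U^n)=I(A;U^n|T)$, both $G$ and $p_\sigma$ are affine in the law of $T$.

*Mix:* Including $\Theta$ in $T$ proves (d).

*Center:* We use the argument of [4]. The pairs $(p_\sigma,G(\sigma))$ form a bounded convex set. Let $(q_n,G^*)$ maximize $H(p)+G$ on its closure. Mixing this maximizer with weight $\theta$ of $\sigma$ gives
$$a_n\ge(1-\theta)a_n+\theta J(\sigma)+\theta D\big(p_\sigma\|\theta p_\sigma+(1-\theta)q_n\big).$$
Rearrange, divide by $\theta$ and let $\theta\to0$ to obtain (e).

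*One cut:* Split the sequences of $\sigma$ into two parts, written $\mathbf U_i,\mathbf Y_i,\mathbf Z_i$ for $i=1,2$. Let $S$ be the last state of the first part. Generate the second part from the table $\Xi$ of Lemma 1, using fresh noise, so that $\mathbf Z_2$ is row $S$ of $\Xi$.

Define $\sigma_1$ on the first part by keeping $T$ and using the auxiliary $(A,\Xi)$. Given $(T,\mathbf U_1)$, this auxiliary is independent of $\mathbf Y_1$, as Definition 3 requires. In case (i), the decoder observes $S$, reads $\mathbf Z_2$ from the table, and applies the original action kernel. In case (ii) there is no action to produce.

Define $\sigma_2$ on the second part with $T_2=(T,\mathbf U_1,\mathbf Y_1)$, starting state $S$ and auxiliary $A$. The variable $T_2$ is independent of $\mathbf U_2$ and determines $\mathbf Z_1$, so this decoder can also apply the original kernel. The two payoffs add up to that of $\sigma$.

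The information terms satisfy
$$\begin{aligned}
H(\mathbf Z_1|B,\Xi)&\overset{(a)}\le H(\mathbf Z_1|B,\mathbf Z_2)+\log|\mathcal Y|,\\
I(B,\Xi;\mathbf U_1)&\overset{(b)}\le I(B;\mathbf U_1)+I(\mathbf Z_2;\mathbf U_1|B)+K,\\
H(\mathbf Z_2|B,\mathbf U_1,\mathbf Y_1)&\overset{(c)}\le H(\mathbf Z_2|B)-I(\mathbf Z_2;\mathbf U_1|B),\\
I(B,\mathbf U_1,\mathbf Y_1;\mathbf U_2)&\overset{(d)}=I(B;\mathbf U_2|\mathbf U_1),
\end{aligned}$$
where:

- (a) holds because $(\Xi,S)$ determines $\mathbf Z_2$;
- (b) uses $H(\Xi|\mathbf Z_2)\le K$, from Lemma 1;
- (c) drops the conditioning on $\mathbf Y_1$;
- (d) uses the i.i.d. source, and the independence of $\mathbf Y_1$ and $(A,\mathbf U_2)$ given $(T,\mathbf U_1)$.

Adding these gives $G(\sigma)\le G(\sigma_1)+G(\sigma_2)+K$.

Let $\sigma_{2,z}$ be $\sigma_2$ with the law of $T_2$ conditioned on $\mathbf Z_1=z$. Its output law is that of $\mathbf Z_2$ given $\mathbf Z_1=z$. Since $G$ is affine, the chain rule for entropy gives
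$$J(\sigma)\le J(\sigma_1)+\mathbb EJ(\sigma_{2,\mathbf Z_1})+K. \tag{9}$$
In particular, $a_{n+k}\le a_n+a_k+K$.

*Restart, case (ii):* Change only the starting state. By Lemma 1, this changes both $I(B;Z^n)$ and the total payoff by at most $K$.

*Restart, case (i):* We may assume $n>r$, since shorter schemes have bounded loss. Modify $\sigma$ by adding $U^r$ to $A$. The new decoder discards $Y_1^{r-1}$, redraws it from its conditional law under $\sigma$ given $T^*=(T,U^r,Y_r)$, and applies the old kernel.

Let $\lambda$ and $\lambda_s$ be the laws of $T^*$ under $\sigma$ and $\sigma^s$. By (i), they have the same support, so the new decoder is defined from every starting state. Also $\lambda_s\le\kappa\lambda$, with a constant $\kappa\ge2$ that depends only on the channel.

For a law $\rho$ on this support, let $\sigma[\rho]$ be the scheme formed by the last $n-r$ steps, with $T^*\sim\rho$, auxiliary $A$ and the new decoder. Given $T^*$, the discarded outputs are independent of $(A,U^n,Y_{r+1}^n)$. Redrawing them therefore preserves the expected payoff of those steps under $\sigma$. Each information term changes only by the addition or removal of boundedly many symbols. Hence
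$$|J(\sigma)-J(\sigma[\lambda])|\le K,\qquad |J(\sigma^s)-J(\sigma[\lambda_s])|\le K .$$
The first bound gives $a_n\le a_{n-r}+K$. Appending $r$ arbitrary steps to a scheme gives $a_n\ge a_{n-r}-K$.

Write $\lambda=\kappa^{-1}\lambda_s+(1-\kappa^{-1})\lambda'$, where $\lambda'$ is a probability law. The entropy of a mixture of two laws exceeds their average entropy by at most $\log2$. Thus
$$J(\sigma[\lambda])\le\kappa^{-1}J(\sigma[\lambda_s])+(1-\kappa^{-1})a_{n-r}+\log2,$$
which rearranges to
$$a_{n-r}-J(\sigma[\lambda_s])\le\kappa\big(a_{n-r}-J(\sigma[\lambda])+\log2\big).$$
With the preceding bounds, this proves (a).

*Paste:* In $\sigma_1\sigma_2$, the pairs $(B_1,\mathbf U_1)$ and $(B_2,\mathbf U_2)$ are independent, and the second is independent of the boundary state $S$. The source information terms add, and
$$I(B_1,B_2;\mathbf Z_1,\mathbf Z_2)\ge I(B_1;\mathbf Z_1)+I(B_2;\mathbf Z_2|S)-\log|\mathcal Y|.$$
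Therefore
$$J(\sigma_1\sigma_2)\ge J(\sigma_1)+\min_sJ(\sigma_2^s)-\log|\mathcal Y| .$$
With (a) and $a_{n+k}\le a_n+a_k+K$, this proves (b). Taking both losses at most 2 gives $a_{n+k}\ge a_n+a_k-K$.

Thus $a_n+K$ is subadditive and $a_n-K$ is superadditive. Fekete's lemma gives $|a_n-n\gamma|\le K$ for $\gamma=\lim a_n/n$. Iterating (9) and using this bound proves (c). ∎

## Appendix B: Proof of Theorem 2

Average the marginals of $q_N$ over the windows $\{i+1,\dots,i+n\}$, $1\le i\le N-n-1$. Along a subsequence of $N$, these averages converge for every $n$. The limits are consistent and shift invariant, so they define a stationary process $\nu$.

*Proof of (a).* Choose $\sigma_N$ with $J(\sigma_N)\ge a_N-1/N$. By Lemma 2(e) and Pinsker's inequality, $\|p_{\sigma_N}-q_N\|_1\to0$.

For each residue modulo $n$, cut $\sigma_N$ at the times with that residue. Each window appears in exactly one of these $n$ partitions. By Lemma 2(c), the expected losses of all windows sum to at most $2n+K(N+2n)$. Mix over the windows and over the earlier outputs. For $N\ge4n$, Lemma 2(d) gives a scheme of loss at most $K$, and its output law tends to $\nu_n$ along the subsequence.

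*Proof of (b).* Place $\sigma$ in one window, and paste schemes of loss at most 2 on both sides to reach length $N$. The result has loss at most $K\ell(\sigma)$. Its output law in the window is a mixture of the laws $p_{\sigma^s}$. By Lemma 2(e) and data processing, this mixture has divergence at most $K\ell(\sigma)$ from the corresponding marginal of $q_N$.

Average over the windows and pass to a further subsequence. By convexity and lower semicontinuity of divergence, some mixture $\bar p=\sum_s\pi(s)p_{\sigma^s}$ satisfies $D(\bar p\|\nu_n)\le K\ell(\sigma)$. Finally,
$$\sum_s\pi(s)D(p_{\sigma^s}\|\nu_n)\le D(\bar p\|\nu_n)+\log|\mathcal Y|,$$
and some $s$ has $\pi(s)\ge1/|\mathcal Y|$.

*Proof of (c).* Cut a scheme of length $2n$ and loss at most $K$ in half, and mix the conditional second halves back together. Every loss is at least 1, so Lemma 2(c) and (d) give $I(Z_1^n;Z_{n+1}^{2n})\le K$. By (a), the same holds under $\nu$. Letting $n\to\infty$ gives $I(Z_{-\infty}^0;Z_1^\infty)\le K$.

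Next we show that the future tail $\sigma$-field is trivial. Let $E$ belong to it, and put $e=\nu(E)$. For a stationary process on a finite alphabet, the past and future tail fields agree up to null sets [23]. So $E$ is also determined by $Z_{-\infty}^0$.

Fix a small $\delta>0$, and choose $g$ such that $\mathbb P(\tau>g)\le\delta$ in Lemma 1. For large $n$, there are events $E^-$ and $E^+$, determined by $Z_{-n+g+1}^0$ and $Z_{g+1}^n$ respectively, with $\nu(E\,\triangle\,E^\pm)\le\delta$. Then
$$\nu(E^-\setminus E^+)\le2\delta .$$

Take a scheme $\sigma$ of length $n$ and loss at most $K$, with output law within $\delta$ of $\nu_n$ in total variation. Place $\sigma\sigma$ on $\{-n+1,\dots,n\}$. By (b), its output law $p$ from some starting state has $D(p\|\nu_{2n})\le K$.

By Lemma 1, this output agrees with two independent outputs of $\sigma$ outside the first $g$ positions of each half, except with probability $2\delta$. Hence
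$$p(E^-\setminus E^+)\ge e(1-e)-6\delta .$$
Inequality (3) gives $\big(e(1-e)-6\delta\big)\log\frac1{2\delta}\le K$. Letting $\delta\to0$ shows that $e\in\{0,1\}$.

Since the mutual information is finite, $\nu$ has a density $\psi$ with respect to the product $\nu^-\otimes\nu^+$ of its past and future marginals. Thus
$$\beta(g)=\tfrac12\int\big\|\mathbb E_{\nu^+}[\psi(z^-,\cdot)\,|\,Z_{g+1}^\infty]-1\big\|_{L^1(\nu^+)}\,d\nu^-(z^-).$$
The integrand is at most 2. It tends to zero almost everywhere, by reverse martingale convergence and tail triviality. So $\beta(g)\to0$. ∎

## Appendix C: Proof of Proposition 1

*Proof of 1).* Uncoded transmission shows that $\nu$ is uniform i.i.d. The code of all words with $\lfloor(\frac12+\theta)n\rfloor$ ones has $\Delta=O(\theta^2)+o(1)$. Its number of ones differs from the mean under $\nu$ by $\theta n+O(1)$. Let $n\to\infty$ and then $\theta\to0$.

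*Proof of 2).* We make the cost of entering a regime grow logarithmically with its duration, in the spirit of Hofbauer's examples [24].

An input is a pair $(c,d)$, with control letter $c\in\{\mathsf t,\mathsf a_0,\mathsf a_1,\mathsf b_0,\mathsf b_1\}$ and data $d\in\{1,\dots,8\}$. The letters $\mathsf a_0,\mathsf a_1$ are *partners*, as are $\mathsf b_0,\mathsf b_1$. The output shows $c$ and a bit $h$. It also shows $d$ if $c\ne\mathsf t$ and $h=1$, and an erasure otherwise. Given the previous values $(c',h')$:

- if $c'=c=\mathsf t$, then $h=1$ when $h'=1$, and $h$ is a fair coin when $h'=0$;
- if $c\neq\mathsf t$ and $c'$ is either $\mathsf t$ or the partner of $c$, then $h=h'$;
- in all other cases, $h=0$.

Repeating any one input leads from every state, with positive probability, to one state that this input leaves fixed. So Assumption A of [1] holds.

Send $\mathsf t$ for $\lceil\sqrt n\rceil$ steps, and then alternate $\mathsf a_0,\mathsf a_1$ with uncoded data. The rate tends to $\log8$ and the error probability tends to zero. The same is true with $\mathsf b_0,\mathsf b_1$, and the two outputs differ in $n-o(n)$ positions. It remains to show that $\Gamma(0)\le\log8$.

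Fix the starting state, and let $N(c^n)$ be the expected number of unerased data symbols under the controls $c^n$. Given the controls, the bits $h$ are independent of the data. Hence
$$I(X^n;Y^n)\le H(c^n)+\mathbb EN(c^n)\log8\le n\log8+\log\sum_{c^n}8^{N(c^n)-n}.$$

Remove from $c^n$ its initial run of $\mathsf t$'s, possibly empty, and the maximal run of alternating partners that follows. There are at most $4(n+1)^2$ such prefixes. Parse the rest into phrases of two kinds:

- a maximal run of $k\ge1$ letters $\mathsf t$ followed by a maximal alternating run of $j\ge0$ letters, which contributes $j(1-2^{1-k})$ to $N$;
- a single remaining letter, which has $h=0$ and contributes nothing.

Give each prefix and phrase the weight $8^{\text{contribution}-\text{length}}$. A prefix has weight at most 1. The total weight of all possible phrases is at most
$$\frac48+\sum_{k\ge1}8^{-k}\Big(1+4\sum_{j\ge1}8^{-j2^{1-k}}\Big)\le\frac12+\sum_{k\ge1}8^{-k}(1+2^k)=\frac{41}{42},$$
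where we used $\sum_{j\ge1}e^{-jx}\le1/x$ and $\log8>2$. Summing over the number of phrases gives
$$\sum_{c^n}8^{N(c^n)-n}\le168(n+1)^2 .$$
Therefore $I(X^n;Y^n)\le n\log8+O(\log n)$. Inequality (4) uses no mixing assumption, and it now gives $\Gamma(0)\le\log8$. ∎
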